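\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{Short Solution of the Hyponormal Moment Problem\\
based on Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the problem of deciding whether a complex moment matrix comes from an
atomic measure on a semi-algebraic set. A theorem of Josz and Molzahn, on which
Josz's extraction algorithm rests, answers it in terms of positivity, rank, and
hyponormality. This paper gives a short, self-contained proof. The measure is
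written down explicitly, and its moments are verified by Parseval's identity in
a basis of reproducing kernels. Hyponormality enters once, through the
Cauchy--Schwarz inequality. There is no need to show that the shift operators
commute or are normal, and no spectral theorem is invoked. Josz's companion
theorem on Hankel and Toeplitz data follows by a substitution, except in one
case, where we show that it is false and correct it.
\end{abstract}

\section{Introduction}
Consider a Hermitian array of complex numbers
$(y_{\alpha,\beta})_{|\alpha|,|\beta|\leqslant d}$, where
$\alpha,\beta\in\mathbb{N}^n$ and $|\alpha|:=\alpha_1+\dots+\alpha_n$. We look
for a measure $\mu$ that \emph{represents} it, meaning that
\begin{equation}\label{eq:rep}
y_{\alpha,\beta}=\int_{\C^n}\bar z^\alpha z^\beta\,d\mu ,
\qquad |\alpha|,|\beta|\leqslant d,
\end{equation}
and that is supported on
\[
K:=\{z\in\C^n : g_l(z)\geqslant 0,\ l=1,\dots,m\}.
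\]
Each $g_l$ is a real-valued polynomial in $z$ and $\bar z$, of degree $k_l$ in
$z$ and hence also in $\bar z$. Let $L$ be the linear functional with
$L(\bar z^\alpha z^\beta)=y_{\alpha,\beta}$. The \emph{moment} and
\emph{localizing} matrices are
\[
M_t(y):=(y_{\alpha,\beta})_{|\alpha|,|\beta|\leqslant t},\qquad
M_t(gy):=\big(L(g\,\bar z^\alpha z^\beta)\big)_{|\alpha|,|\beta|\leqslant t}.
\]
Throughout, $d\geqslant d_K$, where
\[
d_K:=\max\{1,k_1,\dots,k_m\},\qquad s:=d-d_K,\qquad r:=\rank M_s(y).
\]
A measure is \emph{$r$-atomic} if it is a combination, with nonzero weights, of
Dirac measures at $r$ distinct points. When $y$ solves a moment relaxation of a
polynomial optimization problem over $K$, the atoms of a positive representing
measure on $K$ are global minimizers.

For Hankel data, the rank criterion for such a measure is due to Curto and
Fialkow \cite{cf96,cf05}; see also Laurent \cite{laurent}. For Hermitian data,
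Josz and Molzahn \cite[Theorem 3.8]{jm15} added a hyponormality condition.
Their result is Theorem 4.1 of Josz's paper \cite{josz}, which turns its proof
into an algorithm and adapts it to Toeplitz data in Theorem 4.2. These two
theorems are our subject, and we keep their numbers.

The proofs that we know \cite{jm15,josz,jm18,wm,wang} share one plan: construct
shift operators, show that they form a commuting normal family, diagonalize
them simultaneously, and assemble a measure from the result. Wang and Magron
\cite[Corollary 4.1]{wm} simplified the hyponormality condition, and the most
economical complete account seems to be that of Wang
\cite[Proposition 3.7 and Theorem 3.8]{wang}. The papers \cite{jm18,wm,wang}
redefine $d_K$ to be at least $2$, which makes commutativity easy. We keep the
original definition.

We start from the other end. The atoms should be the common zeros of the
polynomials in the kernel of $M_d(y)$, as in \cite{cf96,laurent}. The weights
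should be the reciprocal diagonal values of the reproducing kernel, as in
Gaussian quadrature and in Mysovskikh's cubature formulas \cite{mys}. It then
suffices to show that the reproducing kernels at these zeros form an orthogonal
basis.

Section \ref{sec:contrib} says what is gained. Section \ref{sec:hypo} contains
the one lemma on hyponormality, and Section \ref{sec:tmp} proves the theorems.
Section \ref{sec:algo} recovers the extraction algorithm, Section \ref{sec:ex}
gives an illustration and the counterexample, and Section \ref{sec:concl}
concludes.

\section{Contributions}\label{sec:contrib}
The main contribution is a simpler proof of a known theorem.
\begin{enumerate}
\item We prove \cite[Theorem 4.1]{josz} in full, including the case $d_K=1$,
uniqueness, and the count of atoms on each constraint. The deepest fact used is
that a complex matrix has an eigenvalue.
\item We retain the construction of the shifts and a check of the support. The
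five steps that lie between them in \cite{wang} are commutativity, normality by
a trace argument, the theorem on simultaneous unitary diagonalization,
positivity of the weights, and an induction over monomials. They are replaced
by Lemma \ref{lem:key} and two short consequences of identity \eqref{eq:key}.
These also give the number of atoms, and uniqueness among all positive measures.
\item We deduce \cite[Theorem 4.2]{josz} for Hankel data, and for Toeplitz data
when $n=1$ or $d_K\geqslant2$. For Toeplitz data with $n\geqslant2$ and $d_K=1$,
that statement is false (Example \ref{ex:counter}), and we prove a corrected
equivalence.
\end{enumerate}

\section{Joint hyponormality}\label{sec:hypo}
Let $P_t$ be the space of polynomials in $z$ alone of degree at most $t$, and
write $\langle f,h\rangle:=L(\bar f h)$ whenever the right side is defined. This
section makes three assumptions. The first is \emph{flatness}:
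\begin{equation}\tag{F}\label{F}
M_d(y)\succcurlyeq0\quad\text{and}\quad\rank M_d(y)=r .
\end{equation}
For a positive semidefinite form, a vector of length zero is orthogonal to every
vector, by the Cauchy--Schwarz inequality. Hence
$N:=\{p\in P_d:\langle p,p\rangle=0\}$ is the kernel of $M_d(y)$, and
$\cH:=P_d/N$ is a Hilbert space of dimension $r$. The image of $P_s$ in $\cH$
has dimension $\rank M_s(y)=r$, so every class $[p]$ has a representative in
$P_s\subset P_{d-1}$.

The second assumption is
\begin{equation}\tag{S}\label{S}
p\in N\cap P_{d-1}\ \Longrightarrow\ z_ip\in N,\qquad i=1,\dots,n .
\end{equation}
It says that $T_i[p]:=[z_ip]$, for $p\in P_{d-1}$, defines an operator on $\cH$,
called a \emph{shift}.

The third is \emph{hyponormality} of the data: for all $1\leqslant i,j\leqslant n$,
\begin{equation}\tag{H}\label{H}
L(|f|^2)\geqslant0\quad\text{for every}\quad
f\in F_{ij}:=P_s+\bar z_iP_s+\bar z_jP_s .
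\end{equation}
In \cite{josz} this is translated into joint hyponormality of the shifts in the
sense of Athavale \cite{athavale}. We use it as it stands.

\begin{lemma}\label{lem:key}
Assume \eqref{F}, \eqref{S} and \eqref{H}. For every $i$ and every
$\lambda\in\C$,
\[
\ker(T_i-\lambda)=\ran(T_i-\lambda)^\perp ,
\]
and this subspace is invariant under all the shifts.
\end{lemma}

\begin{proof}
Let $[p]\in\ker(T_i-\lambda)$ with $p\in P_s$, and fix $j$. The polynomial
$f:=(\bar z_i-\bar\lambda)p\in F_{ij}$ has the same modulus as
$(z_i-\lambda)p\in N$. So $\langle f,f\rangle=0$, and by \eqref{H}, $f$ is
orthogonal to $F_{ij}$. For all $q\in P_s$, this gives
\[
\langle p,(z_i-\lambda)q\rangle=\langle f,q\rangle=0,\qquad
\langle z_jp,(z_i-\lambda)q\rangle=\langle f,\bar z_jq\rangle=0 .
\]
The first relation shows $\ker(T_i-\lambda)\subset\ran(T_i-\lambda)^\perp$, and
the two spaces have the same dimension. The second shows that $T_j[p]$ lies in
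this space too.
\end{proof}

For a single hyponormal operator, the first assertion is classical
\cite{stampfli}. The passage from $(z_i-\lambda)p$ to $(\bar z_i-\bar\lambda)p$
is the polynomial form of a device of Kraus, Cirac, Karnas and Lewenstein
\cite[Lemmas 5 and 6]{kckl} for quantum states with positive partial transpose.
The counterpart of the multivariate problem in that field is solved by the trace
argument and simultaneous diagonalization \cite[Lemmas 3--6]{hlvc}. Wang
\cite{wang} applies the Cauchy--Schwarz inequality to the same form for another
purpose, namely to obtain \eqref{S}.

\section{Truncated moment problem}\label{sec:tmp}
We begin with general Hermitian data.

\begin{theorem}[{\cite[Theorem 3.8]{jm15}, \cite[Theorem 4.1]{josz}}]
\label{th:main}
Let $y$ be Hermitian, and let one of the $g_l$ be $R^2-\sum_i|z_i|^2$ with
$R\geqslant0$. Then $y$ is represented by a positive $r$-atomic measure $\mu$
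supported on $K$ if and only if the following hold:
\begin{enumerate}
\item $M_d(y)\succcurlyeq0$ and $M_{d-k_l}(g_ly)\succcurlyeq0$ for
$l=1,\dots,m$;
\item $\rank M_d(y)=r$;
\item for all $1\leqslant i<j\leqslant n$,
\[
\begin{pmatrix}
M_s(y)&M_s(\bar z_iy)&M_s(\bar z_jy)\\
M_s(z_iy)&M_s(|z_i|^2y)&M_s(\bar z_jz_iy)\\
M_s(z_jy)&M_s(\bar z_iz_jy)&M_s(|z_j|^2y)
\end{pmatrix}\succcurlyeq0 .
\]
For $n=1$, take $i=1$ and delete the last block row and column.
\end{enumerate}
In that case no other $r$-atomic measure, and no other positive measure,
represents $y$. Each $g_l$ vanishes at exactly
$\rank M_d(y)-\rank M_s(g_ly)$ atoms of $\mu$.
\end{theorem}

\begin{proof}
The quadratic form of the matrix in Condition 3 is
$(p_0,p_1,p_2)\mapsto L(|p_0+\bar z_ip_1+\bar z_jp_2|^2)$ on $P_s^3$, with $p_2$
absent if $n=1$. So Condition 3 is equivalent to \eqref{H}.

($\Longrightarrow$) The quadratic forms in Conditions 1 and 3 are integrals of
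functions that are nonnegative on $K$. The matrix $M_d(y)$ is a sum of $r$
matrices of rank one and contains $M_s(y)$, which gives Condition 2.

($\Longleftarrow$) We have \eqref{F} and \eqref{H}. The ball constraint gives
$\sum_i\|z_ip\|^2\leqslant R^2\|p\|^2$ for $p\in P_{d-1}$, hence \eqref{S}. From
here on we use only these three properties and $M_s(g_ly)\succcurlyeq0$. Let
\[
Z:=\{a\in\C^n: p(a)=0\text{ for all }p\in N\}.
\]
At $a\in Z$, each class $u\in\cH$ has a well-defined value $u(a)$, and
$(T_iu)(a)=a_iu(a)$. The \emph{reproducing kernel} at $a$ is the vector
$\kappa_a\in\cH$ with $\langle\kappa_a,u\rangle=u(a)$ for all $u$. It is nonzero
since $\langle\kappa_a,[1]\rangle=1$.

For any $a\in\C^n$, put $I_a:=\{[q]:q\in P_d,\ q(a)=0\}$. If $a\in Z$, then
$I_a=\kappa_a^\perp$. If $a\notin Z$, then $I_a=\cH$, because the value of a
representative at $a$ can be changed at will by adding an element of $N$. By
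Taylor's formula, the polynomials of $P_d$ vanishing at $a$ are the sums
$\sum_i(z_i-a_i)q_i$ with $q_i\in P_{d-1}$. Thus $I_a=\sum_i\ran(T_i-a_i)$, and
Lemma \ref{lem:key} yields
\begin{equation}\label{eq:key}
I_a^\perp=\bigcap_{i=1}^n\ker(T_i-a_i).
\end{equation}

\emph{The kernels are orthogonal.} For $a\in Z$, \eqref{eq:key} gives
$T_i\kappa_a=a_i\kappa_a$. Evaluating at $b\in Z$, we get
$(b_i-a_i)\kappa_a(b)=0$ for all $i$. So
$\langle\kappa_b,\kappa_a\rangle=\kappa_a(b)=0$ when $b\neq a$.

\emph{The kernels span $\cH$.} Their orthogonal complement $W$ consists of the
classes vanishing on $Z$. It is invariant under the shifts, and $W\subset I_a$
for every $a\in\C^n$. Suppose that $W\neq\{0\}$, and let $a_1$ be an eigenvalue
of $T_1$ on $W$. Then $W\cap\ker(T_1-a_1)$ is nonzero, and it is invariant under
the shifts by Lemma \ref{lem:key}. Continue inside it with $T_2,\dots,T_n$ in
turn. By \eqref{eq:key}, we reach a point $a$ with $W\cap I_a^\perp\neq\{0\}$,
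contradicting $W\subset I_a$.

So $(\kappa_a)_{a\in Z}$ is an orthogonal basis of $\cH$. In particular $Z$ has
exactly $r$ points, and Parseval's identity reads
\[
L(\bar pq)=\sum_{a\in Z}\frac{\overline{p(a)}\,q(a)}{\|\kappa_a\|^2},
\qquad p,q\in P_d .
\]
This is \eqref{eq:rep} for the positive $r$-atomic measure
\begin{equation}\label{eq:mu}
\mu:=\sum_{a\in Z}\frac{\delta_a}{\|\kappa_a\|^2}.
\end{equation}
By Lemma \ref{lem:app} in the Appendix, $g_l$ is nonnegative on $Z$ and is
nonzero at exactly $\rank M_s(g_ly)$ of its points. This gives the support and
the count.

Finally, any $r$-atomic representing measure is positive, by Lemma
\ref{lem:app} with $g=1$. A positive representing measure $\nu$ satisfies
$\int|p|^2d\nu=0$ for each $p$ in a basis of $N$, so it is concentrated on $Z$.
Then $1=\langle[1],\kappa_a\rangle=\int_Z\kappa_a\,d\nu
=\|\kappa_a\|^2\,\nu(\{a\})$ for each $a\in Z$, so $\nu=\mu$.
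\end{proof}

The data are \emph{Hankel} if $y_{\alpha,\beta}$ is a function of
$\alpha+\beta$, and \emph{Toeplitz} if it is a function of $\beta-\alpha$.
Either structure makes the ball constraint unnecessary.

\begin{theorem}[{\cite[Theorem 4.2]{josz}, corrected}]\label{th:struct}
Let $y$ be Hermitian. Suppose that it is Hankel, or that it is Toeplitz with
$n=1$ or $d_K\geqslant2$. Then $y$ is represented by a positive $r$-atomic
measure supported on $K$ if and only if the following hold:
\begin{enumerate}
\item $M_d(y)\succcurlyeq0$ and $M_s(g_ly)\succcurlyeq0$ for $l=1,\dots,m$;
\item $\rank M_d(y)=r$.
\end{enumerate}
For Toeplitz data with $n\geqslant2$ and $d_K=1$, the equivalence holds once
Condition 3 of Theorem \ref{th:main} is added. In every case, uniqueness and the
count of atoms are as in Theorem \ref{th:main}.
\end{theorem}

\begin{proof}
($\Longrightarrow$) The argument above did not use the ball constraint.

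($\Longleftarrow$) We have \eqref{F}, so it suffices to check \eqref{S} and
\eqref{H}. Let $p\in N\cap P_{d-1}$, and let
$f=p_0+\bar z_ip_1+\bar z_jp_2$ with $p_0,p_1,p_2\in P_s$.

For Hankel data, $L$ factors through the substitution $\bar z_k\mapsto z_k$.
Hence $\langle q,z_ip\rangle=\langle z_iq,p\rangle=0$ for all $q\in P_s$, which
is \eqref{S} because $P_s$ maps onto $\cH$. Also
$L(|f|^2)=\|p_0+z_ip_1+z_jp_2\|^2\geqslant0$.

For Toeplitz data, $L$ factors through the substitution
$\bar z_k\mapsto1/z_k$. Hence $\|z_ip\|=\|p\|=0$, which is \eqref{S}. Also
\[
L(|f|^2)=
\begin{cases}
\|z_1p_0+p_1+p_2\|^2&\text{if }n=1,\\
\|z_iz_jp_0+z_jp_1+z_ip_2\|^2&\text{if }d_K\geqslant2,
\end{cases}
\]
where the polynomials on the right lie in $P_d$. This gives \eqref{H}. In the
remaining case \eqref{H} is assumed.
\end{proof}

The Toeplitz identity with a single conjugate variable appears in
\cite[Proposition 3.6]{wang}.

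\section{Algorithm}\label{sec:algo}
The following is Josz's procedure for optimization \cite[Section 5]{josz} in
the present notation. Its variant for interpolation starts from a measure known
to exist and is not revisited here.

\medskip\noindent
Input: data satisfying the conditions of Theorem \ref{th:main} or Theorem
\ref{th:struct}.

\noindent
Output: the representing measure.
\begin{enumerate}
\item Choose a basis of $\cH$ among the monomials of $P_s$, and form the
matrices of $T_1,\dots,T_n$.
\item For a generic $t\in\mathbb{R}^n$, compute a basis of eigenvectors of
$\sum_it_iT_i$, each of norm one in $\cH$.
\item For each such eigenvector $u$, return the atom
$(\langle u,T_iu\rangle)_{1\leqslant i\leqslant n}$ with weight
$|\langle u,[1]\rangle|^2$.
\end{enumerate}
Its correctness follows from $T_i\kappa_a=a_i\kappa_a$. For $t$ outside finitely
many proper subspaces, the eigenvalues $\sum_it_ia_i$, $a\in Z$, are distinct.
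Each $u$ is then a unimodular multiple of some $\kappa_a/\|\kappa_a\|$, and
Step 3 returns \eqref{eq:mu}.

\section{Numerical examples}\label{sec:ex}
Both examples are exact and can be checked by hand.

\begin{example}[Two atoms on the circle]
Take $n=1$, $d=2$, $K=\C$, and the Toeplitz matrix
\[
M_2(y)=\begin{pmatrix}2&1+\ii&0\\1-\ii&2&1+\ii\\0&1-\ii&2\end{pmatrix}.
\]
Here $M_1(y)$ is positive definite and $N$ is spanned by $(z-1)(z-\ii)$, so
$Z=\{1,\ii\}$. The kernels are the classes of $(z-\ii)/(1-\ii)$ and
$(z-1)/(\ii-1)$. Both have norm one, and \eqref{eq:mu} gives
$\mu=\delta_1+\delta_{\ii}$.
\end{example}

\begin{example}[Flat Toeplitz data with no measure]\label{ex:counter}
Take $n=d=2$ and the single constraint $g_1=2-|z_1|^2-|z_2|^2$, so that $d_K=1$.
With the monomials ordered as $1,z_1,z_2,z_1^2,z_1z_2,z_2^2$, let
\[
M_2(y)=\left(\begin{array}{rrrrrr}
1&0&0&0&1&0\\
0&1&0&0&0&-1\\
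0&0&1&1&0&0\\
0&0&1&1&0&0\\
1&0&0&0&1&0\\
0&-1&0&0&0&1
\end{array}\right).
\]
This matrix is Toeplitz: $y_{\alpha,\beta}$ equals $1$ if $\beta-\alpha$ is $0$,
$\pm(1,1)$ or $\pm(2,-1)$, equals $-1$ if $\beta-\alpha=\pm(-1,2)$, and vanishes
otherwise. In particular $M_1(g_1y)=0$. It is also the Gram matrix of
$e_0,e_1,e_2,e_2,e_0,-e_1$ for orthonormal vectors $e_0,e_1,e_2$. So it is
positive semidefinite and $\rank M_2(y)=\rank M_1(y)=3$. All the conditions of
\cite[Theorem 4.2]{josz} are met.

However, $N$ contains $z_1z_2-1$, $z_1^2-z_2$ and $z_2^2+z_1$. At a common zero
we would have $1=z_1^2z_2^2=-z_1z_2=-1$. Thus $Z$ is empty, and since
$y_{0,0}=1$, no positive measure represents $y$. Accordingly \eqref{H} fails:
\[
L\big(|z_1-\bar z_1z_2-\bar z_2|^2\big)=-3 .
\]
For $n>2$, the same example works if $y_{\alpha,\beta}$ depends only on the
first two coordinates of $\alpha$ and $\beta$. The later convention
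$d_K\geqslant2$ of \cite{jm18} excludes it.
\end{example}

\section{Conclusion}\label{sec:concl}
Under the conditions of Josz and Molzahn, the reproducing kernels at the common
zeros of $N$ form an orthogonal basis, and the representing measure is read off
from Parseval's identity. Hyponormality serves only to exploit the fact that
$(z_i-\lambda)p$ and $(\bar z_i-\bar\lambda)p$ have the same modulus.

\appendix
\section{Auxiliary Lemma}
The following Vandermonde factorization is standard.

\begin{lemma}\label{lem:app}
Suppose that $\sum_{a\in A}w_a\delta_a$ represents $y$, where $A$ has $r$ points
and $w_a\in\C$. Let $g$ be $1$ or one of the $g_l$. Then $\rank M_s(gy)$ is the
number of $a\in A$ with $w_ag(a)\neq0$. If $M_s(gy)\succcurlyeq0$, then
$w_ag(a)\geqslant0$ for all $a\in A$.
\end{lemma}

\begin{proof}
With $V:=(a^\alpha)_{a\in A,\,|\alpha|\leqslant s}$ and
$D_g:=\diag(w_ag(a))_{a\in A}$, we have $M_s(gy)=V^*D_gV$. For $g=1$ the left
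side has rank $r$, so the $r$ rows of $V$ are independent and $V$ has a right
inverse $U$. Then $D_g=U^*M_s(gy)U$, and both claims follow.
\end{proof}

\end{document}
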